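# Limits and Constructions for the Margin Assumption in Rollout Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive allocation of rollouts pays off when few states have nearly tied actions. Dimitrakakis and Lagoudakis quantify this by assuming that, under *every* policy, the states with action gap below $\epsilon$ have measure $O(\epsilon^\beta)$. We ask which exponents $\beta$ can hold for all policies at once, and find a threshold at one. If $\beta>1$ and the transitions have no atoms, a single improvement step from any policy is already optimal. In general, when $\beta>1$, the improved policy depends on the old one only through a countable set of states. Conversely, an explicit and arbitrarily small change of rewards gives any Hölder-smooth process the exponent one, uniformly over policies. We determine exactly which pairs of smoothness and margin exponents can be enforced in this way, and deduce how much adaptive allocation can save.

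## 1 Introduction

Rollout methods improve a policy by simulating it from a set of states and recording the best action at each [13, 10]. Their cost depends on the gap between the best two actions, since a state with a small gap needs many simulations. In a continuous state space the gap cannot usually be bounded away from zero, so one bounds the measure of the states where it is small.

Dimitrakakis and Lagoudakis [6] analyse such methods under two assumptions: the action values are Hölder continuous with exponent $\alpha$, and the gaps obey a margin condition with exponent $\beta$. Because the policy changes between iterations, both are imposed on every policy. For a single function, all exponents up to $\beta=1/\alpha$ are compatible with a change of best action. The value functions of one process are, however, tied together by its dynamics. It does not seem to have been asked which processes can satisfy the assumptions for all their policies.

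This paper gives two answers.

- **Exponents above one make policy iteration degenerate** (Proposition 5.1). Under the assumptions of [6] with $\beta>1$, the improved policy depends only on the actions taken at countably many atoms of the transitions. Without atoms, policy iteration ends after one step.
- **The exponent one is always within reach** (Propositions 5.2 and 5.3). Small reward changes can give every $\nu$-Hölder process the exponents $(\alpha,\beta)$ exactly when $\alpha\le\nu$ and $\beta\le1$, with the single exception of $(\alpha,\beta)=(\nu,1)$ when $\nu<1$.

We also show that, when transitions have bounded densities and more than one improvement step is needed, the adaptive scheme of [6] saves at most a factor of order $\epsilon^{-1}$ on its worst grid policy. This factor is attained when $\beta=1$.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the reward perturbation. The results are proved in Section 5 and discussed in Section 6.

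## 2 Preliminaries

We consider a Markov decision process (MDP) with states $\mathcal S=[0,1]^d$, actions $\{0,\dots,K-1\}$ where $K\ge2$, a Borel transition kernel $P(\cdot\mid s,a)$, Borel expected rewards $R(s,a)\in[0,1]$ and discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$, $\mu$ for Lebesgue measure, and $[f]_\alpha$ for the Hölder seminorm of exponent $\alpha\in(0,1]$ with respect to $\|\cdot\|_\infty$.

A *policy* is a Borel map $\pi$ from states to actions, with value functions $V^\pi$ and $Q^\pi$. Its *best action* at $s$ is the least maximiser of $Q^\pi(s,\cdot)$. The *gap* $\Delta^\pi(s)$ is the difference between the largest two entries of $Q^\pi(s,\cdot)$, and is zero at a tie.

Policy iteration replaces $\pi$ by a policy that maximises $Q^\pi$ at every state. This never lowers the value, and leaves the value function unchanged only if $\pi$ is optimal. An optimal policy $\pi^*$ exists.

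We shall use two elementary facts. Firstly, policies $\sigma,\sigma'$ that agree outside a Borel set $E$ can be coupled until they enter $E$, so
$$
|Q^\sigma(s,a)-Q^{\sigma'}(s,a)|\le H\sum_{t\ge1}\gamma^t\,\mathbf P^\sigma(s_t\in E\mid s_0=s,\ a_0=a). \tag{1}
$$
Secondly, the law of $s_t$ under any strategy is at most $K^t$ times its law under uniformly random actions. We call this *domination*.

### 2.1 Rollout allocation

Divide $\mathcal S$ into $n$ equal cubes and call their centres *grid states*. A *grid policy* is constant on each cube. One sample of a state consists of a rollout for each action, with returns in an interval of length $Z$.

Two allocation schemes are compared in [6]. FIXED samples all grid states equally. COUNT sweeps through them, and drops a state with $c$ samples once its empirical gap reaches $Z\sqrt{2\log(2nK/\delta)/c}$. Up to a common factor of order $Z^2\log(2nK/\delta)$, their sample bounds at accuracy $\epsilon$ are respectively
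$$
n\epsilon^{-2}\qquad\text{and}\qquad \mathcal N(\pi,\epsilon)=\sum_{s\text{ in the grid}}\max\{\Delta^\pi(s),\epsilon\}^{-2}. \tag{2}
$$
The saving of order $\epsilon^{-2}$ reported in [6] amounts to $\mathcal N=O(n)$. The geometric sum from which it is derived is bounded only when $\beta>2$.

## 3 Related work

Margin conditions originate in classification. Audibert and Tsybakov [2] show that an $\alpha$-Hölder function which changes sign inside its domain must have $\alpha\beta\le1$. Locatelli et al. [15] show how the gain from active sampling grows with $\beta$. Both concern a single function. Our ceiling of one comes from varying the policy, and holds however small $\alpha$ is.

In reinforcement learning, Fern et al. [10] assume a positive lower bound on the gaps of all policies, which [6] relaxes. Later work, such as [8, 11, 16], places the margin on the optimal action values only, and our results do not restrict that assumption. Li et al. [14] perturb the rewards of a finite MDP at random to separate the actions under its optimal policy. Our perturbation is deterministic and serves all policies of a continuous process simultaneously.

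The proofs draw on two other lines of work. Feinberg and Piunovskiy [9] show, in the tradition of Lyapunov's convexity theorem, that deterministic policies can replace randomised ones in atomless MDPs. We use the same idea of changing a policy gradually, but need a linear rate of change from most initial states at once.

Bass and Burdzy [3, 4] prove that Brownian local time is uniformly bounded over a ball of $\nu$-Hölder curves when $\nu>1/2$. Lemma 5.3 is a deterministic counterpart for every $\nu\in(0,1)$, with an arbitrarily small loss of smoothness. Like them, we refine the curve scale by scale and charge only the intervals where the two graphs are close. Zigzag functions that stay away from all smoother functions are studied by Angel et al. [1], and irregularity that survives smooth perturbations by Galeati and Gubinelli [12].

## 4 A perturbation to separate the actions

**Definition 4.1 (Smooth process).** For $\nu\in(0,1]$, an MDP is *$\nu$-smooth* if there is $L_0>0$ such that, for all $s,s',a$,
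$$
|R(s,a)-R(s',a)|+\|P(\cdot\mid s,a)-P(\cdot\mid s',a)\|_1\le L_0\|s-s'\|_\infty^\nu .
$$

The action values of all policies of such a process lie in one Hölder ball. We therefore add to the rewards a function $w$ that no member of the ball can follow closely. For $\nu=1$ we take $w(x)=x$.

For $\nu<1$, fix $\zeta\in\{0,1\}$ and an integer $N$ with $\nu N\ge2$ and $(1-\nu)N\ge1$. Set
$$
b=3^N,\qquad \lambda_k=3^{-\lfloor \nu Nk-\zeta\sqrt k\rfloor},\qquad m_k=\lambda_{k-1}/\lambda_k,\qquad q_k=b/m_k .
$$
The increments of $\nu Nk-\zeta\sqrt k$ lie in $[1,N-1]$, so $m_k$ and $q_k$ are odd integers, each at least 3. Moreover,
$$
3^{\zeta\sqrt k}\,b^{-\nu k}\le\lambda_k\le 3^{1+\zeta\sqrt k}\,b^{-\nu k}. \tag{3}
$$
An *interval of level $k$* is one of the $b^k$ equal subintervals of $[0,1]$.

> **Algorithm 1: ZIGZAG**
>
> Set $w_0(x)=x$.
>
> For $k=1,2,\dots$, on each interval of level $k-1$:
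>
> 1. The function $w_{k-1}$ is affine there and changes by $\lambda_{k-1}$. Start from the end at which it is lower.
> 2. Define $w_k$ by $b$ affine steps of height $\lambda_k$, repeating $m_k$ times the pattern "up, followed by $(q_k-1)/2$ up–down pairs".
>
> Return $w=\lim_k w_k$.

Each stage preserves the values at the ends of the intervals it refines. Thus $w_k$ is continuous and $w_k(0)=0$. Let $y_k(x)$ be the minimum of $w_k$ on the interval of level $k$ containing $x$.

**Lemma 4.1.** *The limit $w$ exists and takes values in $[0,3/2]$. It is $\nu$-Hölder if $\zeta=0$, and $\alpha$-Hölder for all $\alpha<\nu$ if $\zeta=1$. For $x$ uniform on any interval of level $k$, the variable $(w(x)-y_k(x))/\lambda_k$ has the same density $\psi_k\le1$, supported in $[0,3/2]$. There are $C,\theta>0$, independent of $k$, with $|\psi_k(v)-\psi_k(v')|\le C|v-v'|^\theta$.*

**Proof.** By construction $y_k-y_{k-1}=\lambda_k(D_k+B_k)$. For uniform $x$, the digit $D_k$ is uniform on $\{0,\dots,m_k-1\}$, and the bit $B_k$ vanishes with probability $1/q_k$. They are independent of each other and of the interval of level $k-1$. Since $0\le w_k-y_k\le\lambda_k$, the functions $w_k$ converge uniformly, and
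$$
\frac{w-y_k}{\lambda_k}=U_k+Y_k,\qquad U_k=\sum_{j>k}\frac{\lambda_j}{\lambda_k}D_j,\qquad Y_k=\sum_{j>k}\frac{\lambda_j}{\lambda_k}B_j .
$$
Here $U_k$ is uniform on $[0,1]$ and independent of $Y_k\in[0,1/2]$. Hence $w$ oscillates by at most $3\lambda_k/2$ on an interval of level $k$, and (3) gives the Hölder claims.

The density is $\psi_k(v)=\mathbf P(v-1\le Y_k\le v)$. Two values of $Y_k$ that differ in their first $i$ bits are at least $\lambda_{k+i}/(2\lambda_k)\ge b^{-i}/2$ apart. Any shorter interval therefore has probability at most $(1-1/b)^i$. The last claim follows with $b^{-\theta}=1-1/b$. ∎

For $\eta\in(0,1)$ and a positive integer $\ell$, the perturbed rewards are
$$
\tilde R(s,a)=(1-\eta)R(s,a)+\frac{\eta a}{2K}\,w\big(\operatorname{dist}(\ell s^{(1)},2\mathbb Z)\big), \tag{4}
$$
where $s^{(1)}$ is the first coordinate of $s$. They lie in $[0,1]$ and differ from $R$ by at most $\eta$.

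## 5 Margin exponents of policy improvement

We first state the assumptions and examine exponents above one. We then analyse the perturbation (4) and show that no other perturbation enforces better exponents. Finally, we return to the cost of COUNT.

### 5.1 Conditions

**Assumption $\mathrm H_\alpha$ (Hölder continuity).** For every policy $\pi$ and action $a$, $[Q^\pi(\cdot,a)]_\alpha<\infty$.

**Assumption $\mathrm M_\beta$ (Measure).** For every policy $\pi$ there is $M$ such that $\mu\{\Delta^\pi<\epsilon\}\le M\epsilon^\beta$ for all $\epsilon>0$.

These are Assumptions 3 and 4 of [6], with the exponents named and the Hölder constant left unnormalised. We say that they hold *uniformly* if the constants do not depend on $\pi$.

Suppose that $Q^\pi$ is continuous and its ties have measure zero. The sets $O_a^\pi$ on which $a$ is the unique maximiser are then relatively open, and their closures cover $\mathcal S$. We define the *improved policy* $G\pi$ by letting $G\pi(s)$ be the least $a$ with $s\in\overline{O_a^\pi}$. By continuity, it maximises $Q^\pi$ everywhere.

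**Definition 5.1 (Hub).** A state $x$ is an *atom* if $P(\{x\}\mid s,a)>0$ for some $(s,a)$. It is a *hub* if, in addition, $Q^\pi(x,\cdot)$ is non-constant for some policy $\pi$.

### 5.2 Exponents above one

If two policies have different best actions at a state, that state must come close to a tie as one policy is changed into the other. The next lemma finds a single deterministic policy that has its share of these near-ties at every scale. It needs no smoothness.

**Lemma 5.1.** *Let $\pi,\pi'$ agree outside a Borel set $D$ that contains no atom. Suppose that their best actions differ on a set of measure $\kappa>0$. Then some policy $\sigma_\infty$ satisfies*
$$
\mu\{\Delta^{\sigma_\infty}<\epsilon\}\ge\frac{\kappa\,\epsilon}{8H^2}\qquad\text{for all }\epsilon\in(0,1].
$$

**Proof.** For bounded Borel $u\ge0$, let $\Gamma u$ be the optimal value function when the reward at state $x$ is $u(x)$. The operator $\Gamma$ is monotone and sublinear, and $\Gamma1=H$. For $0\le u\le1$ and any $T$, domination gives
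$$
\Gamma u(s)\le\gamma^TH+\sum_{t<T}K^t\,\mathbf E^{\rm unif}_s\,u(s_t). \tag{5}
$$

*Splitting $D$.* We construct partitions $\mathcal P_k$ of $D$, starting from $\mathcal P_0=\{D\}$ and splitting each set into two Borel children. Put
$$
u_k(x)=\max_{a,\ E\in\mathcal P_k}\Big|P(E\mid x,a)-\tfrac12P(\operatorname{parent}(E)\mid x,a)\Big| .
$$
We claim that the splits can be chosen so that $\int\Gamma u_k\,d\mu\le 4^{-k}\kappa/2$.

Given $\mathcal P_{k-1}$, partition $\mathcal S$ into cubes of side $2^{-m}$. Colour them by independent fair coins, and split each set by colour. Each difference in the definition of $u_k(x)$ has mean zero and variance at most $\frac14\max_I P(D\cap I\mid x,a)$, where $I$ ranges over the cubes. This tends to zero as $m\to\infty$, because $P(D\cap\cdot\mid x,a)$ is an atomless finite measure on a compact space.

Hence $\mathbf E\,u_k(x)\to0$ for every $x$. By (5) and dominated convergence, $\limsup_m\mathbf E\int\Gamma u_k\,d\mu\le\gamma^TH$ for every $T$. Some colouring therefore has the claimed property.

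*Bounding the change in value.* Let $S'=\{s:\sum_{k\ge1}2^k\Gamma u_k(s)\le1\}$. Markov's inequality gives $\mu(\mathcal S\setminus S')\le\kappa/2$. By induction, every $E\in\mathcal P_k$ satisfies
$$
P(E\mid x,a)\le2^{-k}\Big(1+\sum_{j=1}^k2^ju_j(x)\Big).
$$
If $\sigma,\sigma'$ agree outside $E\in\mathcal P_k$, then (1) yields, for all $s\in S'$ and all $a$,
$$
|Q^\sigma(s,a)-Q^{\sigma'}(s,a)|\le\gamma H(H+1)2^{-k}<H^22^{-k}. \tag{6}
$$

*Bisection.* Let $\operatorname{dis}(\sigma,\sigma')$ be the measure of the states in $S'$ where the best actions of $\sigma$ and $\sigma'$ differ. It obeys the triangle inequality, and $\operatorname{dis}(\pi,\pi')\ge\kappa/2$. Starting from $(\pi,\pi',D)$, we construct policies $\sigma_k,\sigma_k'$ and nested sets $E_k\in\mathcal P_k$ such that
$$
\sigma_k=\sigma'_k\text{ outside }E_k,\qquad \operatorname{dis}(\sigma_k,\sigma_k')\ge2^{-k}\kappa/2 .
$$
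Let $\tau$ equal $\sigma_k'$ on the first child of $E_k$ and $\sigma_k$ elsewhere. Each of the pairs $(\sigma_k,\tau)$ and $(\tau,\sigma_k')$ differs on only one child. One of them retains at least half the disagreement, and we keep that pair.

Later stages change nothing outside $E_k$. We may thus define $\sigma_\infty$ to equal $\sigma_k$ outside $E_k$ for every $k$, and $\pi$ on $\bigcap_kE_k$. If $s\in S'$ and $\Delta^{\sigma_\infty}(s)\ge2H^22^{-k}$, then (6) shows that $\sigma_k$ and $\sigma_k'$ both have the same best action at $s$ as $\sigma_\infty$. Consequently,
$$
\mu\{\Delta^{\sigma_\infty}<2H^22^{-k}\}\ge2^{-k}\kappa/2\qquad\text{for all }k.
$$
The least $k$ with $2H^22^{-k}\le\epsilon$ has $2^{-k}>\epsilon/(4H^2)$, which gives the bound. ∎

A process may have uncountably many atoms, for instance when it is deterministic. Continuity for all policies makes nearly all of them irrelevant.

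**Lemma 5.2.** *If every $Q^\pi$ is continuous, there are at most countably many hubs.*

**Proof.** Let $\mathcal C$ be the set of points reached with positive probability at some time $t\ge1$, under uniformly random actions, from some state with rational coordinates. This set is countable.

Suppose that $x\notin\mathcal C$ is a hub, with $Q^\pi(x,\cdot)$ non-constant. Obtain $\pi'$ from $\pi$ by switching, at $x$ alone, to an action of different value. By (1) and domination, $Q^{\pi'}=Q^\pi$ at rational states, and hence everywhere. Then $V^{\pi'}-V^\pi$ is a non-zero multiple of the indicator of $x$. It follows that $Q^{\pi'}(s,a)\ne Q^\pi(s,a)$ whenever $P(\{x\}\mid s,a)>0$, a contradiction. ∎

Now suppose that, for every policy $\pi$,
$$
Q^\pi\text{ is continuous}\qquad\text{and}\qquad\liminf_{\epsilon\to0}\frac{\mu\{\Delta^\pi<\epsilon\}}{\epsilon}=0. \tag{7}
$$
Ties then have measure zero, so $G\pi$ is defined.

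Let $\pi,\pi'$ agree at all hubs. Let $\mathcal Z$ be the closed set of states at which all actions have equal value under every policy. Changing $\pi'$ to agree with $\pi$ on $\mathcal Z$ does not alter $Q^{\pi'}$, since the old value function solves the Bellman equation of the new policy.

Every atom is a hub or lies in $\mathcal Z$, so the two policies now differ on a set without atoms. By Lemma 5.1 and (7), their best actions agree almost everywhere. The open sets $O_a^\pi$ and $O_a^{\pi'}$ thus differ by a null set and have the same closure. Hence $G\pi=G\pi'$.

With $h$ hubs, $G$ takes at most $K^h$ values. Among the iterates $\pi_1,\dots,\pi_{K^h+1}$, where $\pi_i=G^i\pi$, two must coincide. Since values never decrease, the earlier of the two is optimal. We have proved the following.

**Proposition 5.1.** *Suppose that (7) holds for every policy. This is the case under $\mathrm H_\alpha$ and $\mathrm M_\beta$ with $\beta>1$, even if the exponents depend on the policy. Then the hubs are countable, and $G\pi$ is determined by the actions of $\pi$ at the hubs. If there are $h<\infty$ hubs, policy iteration reaches an optimal policy within $K^h$ steps, whatever the discount. In particular, if the transitions have no atoms, $G\pi$ is optimal for every $\pi$.*

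**Remark 5.1.** Hubs cannot be ignored. Take a finite MDP on $m$ states with no ties under any policy. Cut $\mathcal S$ into $m$ equal slabs along the first coordinate, and put $\varphi(s)=\min\{1,4\operatorname{dist}(ms^{(1)},\mathbb Z)\}^\nu$.

In slab $j$, pay $\varphi(s)$ times the reward of state $j$. With probability $\varphi(s)$, draw a successor of $j$ and move to the centre of its slab. Otherwise move to the origin. Then $Q^\pi(s,a)$ is $\varphi(s)$ times an action value of the finite MDP. So $\mathrm H_\nu$ and $\mathrm M_{1/\nu}$ hold uniformly, while policy iteration reproduces the finite run.

### 5.3 Attaining the exponent one: the ZIGZAG perturbation

**Lemma 5.3.** *Let $\nu<1$ and let $w$ be given by Algorithm 1.*

*(a) If $\zeta=1$, there is $C$ such that $\mu\{|w-f|<t\}\le Ct$ for all $t>0$ and all $f:[0,1]\to\mathbb R$ with $[f]_\nu\le1$.*

*(b) If $\zeta=0$ and $0<\beta<1$, there is $L_*>0$ such that $\mu\{|w-f|<t\}\le12t^\beta$ for all $t>0$ and all $f$ with $[f]_\nu\le L_*$.*

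**Proof.** Let $[f]_\nu\le L\le1$. On each interval of level $k$, let $f_k$ equal the value of $f$ at the left end. By (3),
$$
|f-f_k|\le\lambda_k,\qquad |f_k-f_{k-1}|\le r_k\lambda_k,\qquad\text{where } r_k=Lb\,3^{-\zeta\sqrt k}\le b .
$$
Take $x$ uniform on $[0,1]$ and condition on its interval of level $k$. By Lemma 4.1, for $j\le k$ the variable $w-f_j$ has the continuous density
$$
p_j(v)=\mathbf E\left[\frac1{\lambda_k}\psi_k\Big(\frac{v+f_j-y_k}{\lambda_k}\Big)\right].
$$
The integrands for $j=k$ and $j=k-1$ differ by at most $Cr_k^\theta/\lambda_k$. Both vanish unless $(v+f_{k-1}-y_k)/\lambda_k\in[-b,b+3/2]$. This condition implies $|w-f_{k-1}-v|\le(b+2)\lambda_k$, an event of probability at most $2(b+2)\lambda_k\|p_{k-1}\|_\infty$. Therefore
$$
\|p_k\|_\infty\le(1+C'r_k^\theta)\|p_{k-1}\|_\infty,\qquad\|p_0\|_\infty\le1,
$$
with $C'=2(b+2)C$.

The claims are trivial for $t\ge1$. Otherwise choose $k$ with $\lambda_k\le t<\lambda_{k-1}$, so that
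$$
\mu\{|w-f|<t\}\le\mu\{|w-f_k|<2t\}\le4t\prod_{j=1}^k(1+C'r_j^\theta).
$$
If $\zeta=1$ the infinite product converges, which proves (a). If $\zeta=0$, choose $L_*\le1$ with $1+C'(L_*b)^\theta\le3^{1-\beta}$. Since $3^{k-1}\le1/\lambda_{k-1}<1/t$, the product is at most $(3/t)^{1-\beta}$, which proves (b). ∎

In case (a) we set $L_*=1$. For $\nu=1$ we set $L_*=1/2$. Then $x-f(x)$ increases with slope at least $1/2$, and $\mu\{|w-f|<t\}\le4t$.

Apply (4) to a $\nu$-smooth MDP, with
$$
\ell=\big\lceil(4KL_0H/(\eta L_*))^{1/\nu}\big\rceil .
$$
For any policy, the new action value is the last term of (4) plus $(1-\eta)R+\gamma P\tilde V^\pi$. As $0\le\tilde V^\pi\le H$, this second part has $\nu$-seminorm at most $L_0H$.

Fix two actions and all coordinates but the first. Rescale each of the $\ell$ intervals $[i/\ell,(i+1)/\ell]$ to $[0,1]$, reflecting it if $i$ is odd. The difference of the two action values becomes $c\,(w-f)$, where
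$$
|c|\ge\frac{\eta}{2K},\qquad [f]_\nu\le\frac{4KL_0H}{\eta\,\ell^\nu}\le L_* .
$$
We apply the bounds above, integrate over the other coordinates and sum over pairs of actions. This gives the following proposition.

**Proposition 5.2.** *For every $\nu$-smooth MDP and $\eta\in(0,1)$, the perturbation (4) makes $\mathrm H_\alpha$ hold uniformly and gives*
$$
\sup_\pi\mu\{\Delta^\pi<\epsilon\}\le C K^2(2K\epsilon/\eta)^\beta\qquad\text{for all }\epsilon>0,
$$
*with $C$ depending only on $\nu$, in each of these cases:*

1. *$\nu<1$, $\zeta=1$, every $\alpha<\nu$, and $\beta=1$;*
2. *$\nu<1$, $\zeta=0$, $\alpha=\nu$, and any prescribed $\beta<1$;*
3. *$\nu=\alpha=\beta=1$.*

The order $1/\eta$ of the margin constant for $\beta=1$ cannot be improved. If all actions were identical before a perturbation of size $\eta$, every gap is at most $2\eta$ after it.

**Remark 5.2.** At $\beta=1$, policy iteration can take arbitrarily many steps without any hub. In Remark 5.1 take $\nu=1$, and replace each centre by the uniform distribution on the middle half of its slab. Apply (4) with $2\eta H$ below the least gap of the finite MDP. The only atom is the origin, where all actions remain identical. Action values change by at most $\eta H$, so policies that are constant on each middle half still follow the finite run there.

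### 5.4 Limits of reward perturbations

When $\nu<1$, Proposition 5.2 gives up a little of either exponent. This loss is unavoidable, because a function of small Hölder seminorm can follow any function of the same exponent slightly better at each scale.

**Lemma 5.4.** *Let $\nu<1$, let $u$ be $\nu$-Hölder on a cube $I_0$, and let $0<L\le1$. There are $t_n\to0$ and functions $f_n$ on $I_0$, each constant on its boundary, such that $[f_n]_\nu\le L$ and $\mu\{|u-f_n|<t_n\}/t_n\to\infty$.*

**Proof.** By scaling, take $I_0=[0,1]^d$. Put $\Lambda=[u]_\nu+3$. Since $\nu<1$, there is an integer $b\ge3$ with $b^{-\nu}\le1/2$, $b^{\nu-1}\le1/2$ and
$$
\vartheta=(1-2/b)^d\Big(1+\frac{L}{5\Lambda b^\nu}\Big)>1 .
$$
Subdivide $I_0$ repeatedly into $b^d$ equal children. For a cube $I$ of level $k$, put
$$
h_k=\tfrac L4b^{-\nu(k+1)},\qquad\phi_I(s)=\min\{1,b^{k+1}\operatorname{dist}(s,\mathbb R^d\setminus I)\}.
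$$
Then $\phi_I=1$ on the $(b-2)^d$ *inner* children, which are those not touching the boundary of $I$. Consider the functions
$$
f=y+\sum_{k<n}\ \sum_{I\text{ of level }k}c_Ih_k\phi_I,\qquad y\in\mathbb R,\quad c_I\in\{0,1\}.
$$
Each equals $y$ on the boundary of $I_0$. Between points at distance $r$, it changes by at most $\sum_kh_k\min\{1,b^{k+1}r\}\le Lr^\nu$.

Let $t=t_n=b^{-\nu n}$. At level $n$ define $F_I(y)=\mu\{s\in I:|u(s)-y|<t\}$, so that $\int F_I=2t\mu(I)$. At level $k<n$ define
$$
\Phi_I=\sum_{J\text{ inner child of }I}F_J,\qquad F_I(y)=\max\{\Phi_I(y),\Phi_I(y+h_k)\}.
$$
For any $y$, choosing the $c_I$ from the top down to attain these maxima gives $\mu\{|u-f|<t\}\ge F_{I_0}(y)$.

At level $k$, both $\Phi_I$ and $F_I$ vanish outside an interval of length
$$
[u]_\nu b^{-\nu k}+2t+\sum_{j\ge k}h_j\le\Lambda b^{-\nu k}.
$$
Such an interval contains at most $5\Lambda b^\nu/L$ points of a progression with step $h_k$. Any finitely supported sequence $x_i\ge0$, $i\in\mathbb Z$, satisfies
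$$
\sum_i\max\{x_i,x_{i+1}\}=\sum_ix_i+\sum_i(x_{i+1}-x_i)_+\ge\sum_ix_i+\max_ix_i .
$$
Apply this to $x_i=\Phi_I(y+ih_k)$ and integrate over $y\in[0,h_k)$. We obtain $\int F_I\ge(1+L/(5\Lambda b^\nu))\int\Phi_I$. By induction $\int F_{I_0}\ge2t\vartheta^n$, so $F_{I_0}(y)\ge2t\vartheta^n/\Lambda$ for some $y$. ∎

We now construct, for $\nu<1$, a two-action process whose policies can realise a whole Hölder ball.

Let $X=[0,1/2]^d$. For $j\ge2$, let $\chi_{j,v}$ be the multilinear hat functions of the grid of mesh $2^{-j}$, at the nodes $v$ interior to $X$. Choose disjoint slabs $W_0$ and $W_{j,v}$ of positive width in $\{s^{(1)}\ge3/4\}$. Set
$$
R(s,0)=0,\qquad R(s,1)=\min\{1,(4s^{(1)}-2)_+\}.
$$
With $c=1-2^{-\nu}$, action 1 leads to the uniform distribution on $W_{j,v}$ with probability $c\,2^{-\nu j}\chi_{j,v}(s)$. All remaining transitions lead to the uniform distribution on $W_0$. There are no atoms, and the process is $\nu$-smooth because $\sum_j2^{-\nu j}\min\{1,2^jr\}=O(r^\nu)$.

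Replace $R$ by *any* Borel rewards $\tilde R$ within $\eta\le1/4$ of it. On $X$, put $e=\tilde R(\cdot,1)-\tilde R(\cdot,0)$, so that $|e|\le2\eta$. Let $r_0$ and $r_{j,v}$ be the mean rewards of a policy on the slabs. As every slab leads to $W_0$, for $s\in X$ we have
$$
Q^\pi(s,1)-Q^\pi(s,0)=e(s)+\gamma c\sum_{j,v}(r_{j,v}-r_0)\,2^{-\nu j}\chi_{j,v}(s). \tag{8}
$$
By taking action 1 on a suitable part of each slab, a policy can set $r_0=1/2$ and choose all the $r_{j,v}$ freely in $[1/4,3/4]$.

Let $\mathcal B$ be the Banach space of $\nu$-Hölder functions on $X$ that vanish on its boundary, with norm $[\cdot]_\nu$. We use the classical Faber–Schauder expansion [5]. Writing $\mathcal I_j$ for multilinear interpolation at mesh $2^{-j}$, every $f\in\mathcal B$ equals $\sum_{j\ge2}(\mathcal I_jf-\mathcal I_{j-1}f)$. The coefficient of $\chi_{j,v}$ is $f(v)-\mathcal I_{j-1}f(v)$, of modulus at most $2[f]_\nu2^{-\nu j}$. Hence, **for every $f\in\mathcal B$ with $[f]_\nu<\gamma c/8$, some policy makes (8) equal to $e-f$.**

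Fix $f^\circ$ in this ball taking both signs, and let $2\eta<\min\{\max f^\circ,-\min f^\circ\}$. Three conclusions follow.

(i) *$\mathrm H_\alpha$ fails for $\alpha>\nu$.* The ball contains an $f$ that is not $\alpha$-Hölder, so $e$ and $e-f$ cannot both be $\alpha$-Hölder.

(ii) *$\mathrm M_\beta$ fails for $\beta>1$.* The policies for $f^\circ$ and $-f^\circ$ have different best actions on the open set $\{|f^\circ|>2\eta\}$, so Lemma 5.1 applies. This argument also covers $\nu=1$. Keep only the single hat with $j=2$, which makes the process Lipschitz, and compare the two signs of its coefficient for small $\eta$.

(iii) *$\mathrm H_\nu$ and $\mathrm M_1$ cannot both hold.* Suppose that they do. Then $e$ is $\nu$-Hölder. Let $\mathcal U$ consist of those $f$ in the ball for which $e-f$ takes both signs in the interior of $X$. It is open and contains $f^\circ$. By $\mathrm M_1$, it is covered by the sets
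$$
\mathcal F_M=\{f\in\mathcal B:\ \mu\{|e-f|<t\}\le Mt\text{ for all }t>0\},\qquad M=1,2,\dots,
$$
which are closed by Fatou's lemma. By Baire's theorem, some $\mathcal F_M$ contains a ball with centre $\bar f\in\mathcal U$ and radius $2L$, where $0<L\le1$.

The function $u=e-\bar f$ has an interior zero $\bar s$. Fix $\xi\in\mathcal B$ equal to 1 near $\bar s$. Apply Lemma 5.4 on a cube $I_0$ around $\bar s$, of side $\rho$, on which $\xi=1$. For large $n$ we have $|u-f_n|<t_n$ somewhere, so the boundary value $z_n$ of $f_n$ satisfies $|z_n|\le([u]_\nu+L)\rho^\nu+t_n$. The function
$$
\hat f_n=z_n\xi+(f_n-z_n)\mathbf 1_{I_0}
$$
lies in $\mathcal B$ and equals $f_n$ on $I_0$. Its norm is at most $L+|z_n|[\xi]_\nu$, which is below $2L$ for small $\rho$ and large $n$. Thus $\bar f+\hat f_n\in\mathcal F_M$ for all large $n$, contradicting Lemma 5.4.

Both assumptions become weaker as their exponents decrease. Together with Proposition 5.2, these conclusions therefore settle every pair of exponents.

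**Proposition 5.3.** *Let $\alpha,\nu\in(0,1]$ and $\beta>0$. For every $d$ and $\gamma$, the following are equivalent.*

1. *Every $\nu$-smooth MDP can be made to satisfy $\mathrm H_\alpha$ and $\mathrm M_\beta$ by a change of rewards that is arbitrarily small in the supremum norm.*
2. *$\alpha\le\nu$ and $\beta\le1$, and $(\alpha,\beta)\ne(\nu,1)$ unless $\nu=1$.*

*When they hold, both assumptions can be enforced uniformly over policies.*

### 5.5 The COUNT algorithm

The policy $\sigma_\infty$ of Lemma 5.1 may be very irregular. With bounded densities, the same obstruction already appears among grid policies.

Suppose that the transitions have densities at most $B$, that both assumptions hold for some exponents, and that $G\pi$ is not optimal for some $\pi$. Then $G\pi\ne G\pi^*$, so $O_a^\pi\cap O_{a'}^{\pi^*}$ contains a closed cube for some $a\ne a'$. Both gaps are bounded away from zero on that cube. By (1),
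$$
\|Q^\sigma-Q^{\sigma'}\|_\infty\le BH^2\mu\{\sigma\ne\sigma'\}. \tag{9}
$$
As $n\to\infty$, both $\pi$ and $\pi^*$ can be approximated in measure by grid policies. By (9), there is $\kappa>0$ such that, for all large $n$, two grid policies have different best actions at $\kappa n$ or more grid states.

Let $2BH^2/n\le\epsilon\le1$. Change the first grid policy into the second, $\lfloor\epsilon n/(2BH^2)\rfloor$ cubes at a time. This takes at most $8BH^2/\epsilon$ steps, and each step moves the action values by at most $\epsilon/2$. Some step changes the best action at $\kappa n\epsilon/(8BH^2)$ or more grid states. Just before that step, all of these have gap at most $\epsilon$.

In the other direction, suppose that $\mathrm H_\alpha$ and $\mathrm M_1$ hold uniformly and that $n^{-\alpha/d}=O(\epsilon)$. The gap then varies by $O(\epsilon)$ within each cube. So, for $t\ge\epsilon$, only $O(nt)$ grid states have gap below $t$. Summing (2) over the scales $t=2^i\epsilon$ gives $\mathcal N=O(n/\epsilon)$. We arrive at the following.

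**Proposition 5.4.** *Suppose that the transition densities are at most $B$, both assumptions hold for some exponents, and some policy needs more than one improvement step. There is $c_0>0$ such that, for all large $n$ and all $\epsilon\in[2BH^2/n,1]$, some grid policy $\sigma$ has at least $c_0n\epsilon$ grid states with gap at most $\epsilon$. In particular,*
$$
\mathcal N(\sigma,\epsilon)\ge c_0\,n/\epsilon .
$$
*If $\mathrm H_\alpha$ and $\mathrm M_1$ hold uniformly and $n^{-\alpha/d}=O(\epsilon)$, then $\mathcal N(\pi,\epsilon)=O(n/\epsilon)$ uniformly over all policies.*

**Remark 5.3.** COUNT really does spend these samples. Let the rollouts have bias at most $\epsilon$, and consider a state with gap at most $\epsilon$. Apply Hoeffding's maximal inequality [7] on the $O(\log n)$ dyadic ranges of sample counts $c\le\epsilon^{-2}$. With probability $1-O(n^{-1/4}\log n)$, every empirical action value stays within $\frac Z2\sqrt{\log n/c}$ of its mean.

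The empirical gap is then at most $(3+Z\sqrt{\log n})/\sqrt c$, which is below the stopping threshold for large $n$. The first $\lfloor\epsilon^{-2}\rfloor$ sweeps therefore take $\Omega(n/\epsilon)$ samples in expectation.

## 6 Discussion

We have shown that a margin condition imposed on all policies has critical exponent one. Above it, a policy can influence its successor only through hubs. At it, every smooth process has a nearby one that satisfies the condition uniformly, and policy iteration can be as long as on a finite process. With bounded densities, a saving of order $\epsilon^{-2}$ for all grid policies is thus confined to problems solved by a single improvement step.

The perturbation does not make the original problem cheaper to solve. It can shift values by $\eta H$, and its margin bound is informative only for $\epsilon$ below $\eta$.

Some questions remain. Firstly, our arguments use discounting, and we have not treated the case $\gamma=1$ allowed in [6]. Secondly, we do not know whether the bound $K^h$ is close to tight. Finally, a margin might be required only of the policies in the range of $G$. It would be interesting to know whether an exponent above one on that smaller class still forces policy iteration to terminate.
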